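\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=160mm,textheight=235mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\fm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
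\newcommand{\jp}[1]{\langle#1\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}\par\smallskip\noindent}
\title{A Holomorphic Hautus Test and Observability Costs for Inhomogeneous
Parabolic Systems with Vanishing Principal Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the system $\partial_ty=(a(x)I+\eps K(x))\Delta y$, with $K$
skew-symmetric, on a smooth bounded domain when only some components are
observed. In place of a modal decomposition we prove a criterion valid for
all analytic semigroups on Hilbert spaces: observability at cost
$\exp(CT^{-\beta})$ is equivalent to the existence of local holomorphic left
inverses of the Hautus pencil with subexponential bounds.

For observation on an open subset, the Kalman depth gives the exact blow-up
rate of the cost as $\eps\to0$ if $K=b(x)K_0$, $b\ge0$, and $a,b$ are smooth
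and positive near one observed point. For constant $a$ and an open dense set
of smooth fields $K$, the rate drops to $|\eps|^{-1}$, however many components
are unobserved. If $K=b(x)K_0$ and the eigenvalues of the diffusion matrix
stay in disjoint sectors, the Kalman condition is equivalent to observability
from any open part of the boundary, in every dimension and for bounded
measurable coefficients. The cost is then at most $\exp(C|\eps|^{-3})$, and at
most $\exp(C|\eps|^{-2})$ for constant coefficients. These bounds come from an
abstract theorem on simultaneous observability, in which the exponent is
optimal.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded connected open set with smooth boundary,
and let $0<T\le1$. Let $a\in L^\infty(\Omega;\R)$ have a positive lower bound,
let $K\in L^\infty(\Omega;\R^{n\times n})$ satisfy $K^\top=-K$, and let
$B\in\R^{m\times n}$ have rank $m\ge1$. For $\eps\in\R$, consider
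\begin{equation}\label{eq:system}
\begin{cases}
\partial_ty=(a(x)I_n+\eps K(x))\Delta y&\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0\in L^2(\Omega;\R^n).
\end{cases}
\end{equation}
The solution is given by an analytic semigroup (Lemma~\ref{lem:resolvent}).
Given nonempty open sets $\omega\subset\Omega$ and
$\Gamma\subset\partial\Omega$, we use the interior or the boundary observation
\[
\cO y=By|_\omega\in Y=L^2(\omega)^m,
\qquad\text{or}\qquad
\cO y=B\partial_\nu y|_\Gamma\in Y=L^2(\Gamma)^m.
\]
For a nonzero row $\ell\in\R^{1\times n}$, let $C_{\rm full}(\eps)$ and
$C_\ell(\eps)$ be the best constants, possibly infinite, in
\[
\norm{y(T)}_2\le C_{\rm full}(\eps)\int_0^T\norm{\cO y(t)}\,dt,
\qquad
\norm{\ell y(T)}_2\le C_\ell(\eps)\int_0^T\norm{\cO y(t)}\,dt .
\]

For constant $a$ and $K$ and interior observation, Zhu \cite{Zhu} proved that
the full-state cost is of exact order $|\eps|^{-q}$. Here $q$ is the first
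integer for which the rows of $B,BK,\dots,BK^q$ have rank $n$, so $q=n-1$ for a
scalar observation. The proof treats each Dirichlet mode separately and
reassembles the modes by a spectral inequality. The first step is unavailable
when the coefficients depend on $x$. The second is unavailable at the
boundary, where normal derivatives of eigenfunctions can be linearly
dependent. We ask what happens to the cost in these two situations.

The answer can change. On $\Omega=(-1,1)$, take
\begin{equation}\label{eq:example}
a=1,\qquad B=(1,0,0),\qquad
K(x)=\begin{pmatrix}0&-1&\delta x\\1&0&-1\\-\delta x&1&0\end{pmatrix},
\qquad 0\in\omega .
\end{equation}
The cost is of order $|\eps|^{-2}$ for $\delta=0$. We shall see that it is of
order $|\eps|^{-1}$ for every $\delta\ne0$.

For fixed constant matrices, interior observability is characterized by rank
conditions; see Ammar-Khodja et al.\ \cite{ABDG} and Lissy and Zuazua
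\cite{LZ}. Measurable observation sets were treated by Fu et al.\ \cite{FWYZ},
by Zhu \cite{Zhu}, and for general coercive matrices by Chen and Le Balc'h
\cite{CL}. Agbo Bidi, Liard and Lissy \cite{ALL} allow the matrices to depend
on time. All these works use the Dirichlet modes.

Less is known about boundary observation of some of the components. The
results that we know of concern one space dimension \cite{FGT}, product domains
\cite{BBGO,Miller}, or sets satisfying a geometric control condition \cite{AL}.
For diagonalizable systems, the problem is to observe several equations
through the sum of their outputs. Tucsnak and Weiss \cite{TW} studied this
for exactly observable systems, and Olive \cite{Olive} treats two systems one
of which is exactly observable. Parabolic equations do not have that property.

A natural substitute for modes is a resolvent condition of Hautus type.
Duyckaerts and Miller \cite{DM} showed that parabolic observability implies a
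Hautus inequality with exponentially large constants. Such an inequality is
not sufficient; see \cite{DM} and also \cite{ABGM}.

Our first contribution is a condition of this type that is both necessary and
sufficient (Theorem~\ref{thm:test}). The Hautus inequality must be realized by
a left inverse that is holomorphic on discs of radius proportional to the
frequency. No compatibility between different discs is required, so different
arguments may be used in different parts of the complex plane.

We apply the test to \eqref{eq:system} in two ways. In the interior, the law of
\cite{Zhu} persists for a nonnegative coupling profile $b(x)K_0$, which may be
supported in an arbitrarily small ball of $\omega$, provided $a$ and $b$ are
smooth near one point of $\omega$ where $b>0$. For constant $a$ and generic
smooth $K$, the exponent is instead $1$ whenever $m<n$
(Theorem~\ref{thm:interior}). At the boundary, we prove observability without
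any geometric condition when the eigenvalues of the diffusion matrix lie in
disjoint sectors (Theorem~\ref{thm:boundary}). This follows from a theorem on
simultaneous observability of unrelated sectorial operators
(Theorem~\ref{thm:simultaneous}), whose dependence on the angle between the
sectors is optimal. Unlike \cite{Zhu}, we consider only open observation sets.

Section~\ref{sec:test} states the main results and proves the test.
Sections~\ref{sec:interior} and~\ref{sec:boundary} prove the interior and
boundary estimates. Section~\ref{sec:sharp} contains the lower bounds and
examples, and Section~\ref{sec:control} deals with null controls.

\section{Rank condition and a holomorphic Hautus test}\label{sec:test}

Let $\mathcal K$ be the smallest linear space of matrices that contains $K(x)$
for almost every $x$. Set
\[
W_{-1}=\{0\},\qquad W_0=\operatorname{Ran}B^\top,\qquad
W_{r+1}=W_r+\operatorname{span}(\mathcal KW_r)\quad(r\ge0).
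\]
The rank condition is
\begin{equation}\label{eq:rank}
W_{n-1}=\R^n .
\end{equation}
When it holds, define the depths
\[
q=\min\{r:W_r=\R^n\},\qquad r(\ell)=\min\{r:\ell^\top\in W_r\}.
\]
If $K=b(x)K_0$ with $K_0$ constant and $b\not\equiv0$, then \eqref{eq:rank} is
the Kalman condition for $(B,K_0)$, and the depths are those of \cite{Zhu}.

Suppose that $m<n$ and that $K$ is smooth, and fix $x_0\in\omega$. Let
$K_{01}:W_0^\perp\to W_0$ and $K_{11}:W_0^\perp\to W_0^\perp$ be the
corresponding blocks of $K$. For $(\zeta,s)\in\C^d\times\C$, put
\begin{equation}\label{eq:symbols}
e_0=K_{01},\qquad e_{r+1}=\zeta\cdot\nabla_xe_r+s\,e_rK_{11}.
\end{equation}
We call $K$ \emph{nondegenerate} if the following conditions hold.
\begin{itemize}
\item[(N1)] For every $(\zeta,s)\ne0$, the complex kernels of
$e_r(x_0,\zeta,s)$, $0\le r\le n+d$, have trivial intersection.
\item[(N2)] No $W_0^\perp$-valued Dirichlet eigenfunction $u\ne0$ of $-\Delta$
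satisfies $K_{01}u=0$ in $\omega$.
\end{itemize}
Condition (N2) implies $q=1$. Indeed, a vector $v\perp W_1$ satisfies
$K_{01}v=0$, and we may multiply it by a scalar eigenfunction.

\begin{theorem}\label{thm:interior}
Consider the interior observation, and assume one of the following.
\begin{itemize}
\item[(a)] $K=b(x)K_0$, where $b\ge0$ and $(B,K_0)$ satisfies the Kalman
condition; moreover, $a$ and $b$ are smooth near some $x_0\in\omega$ with
$b(x_0)>0$.
\item[(b)] $a$ is constant, $m<n$, and $K\in C^\infty(\overline\Omega)$ is
nondegenerate, so that $q=1$.
\end{itemize}
Then, for every row $\ell\ne0$, there are $c,C,\eps_*>0$ such that, for
$0<|\eps|\le\eps_*$,
\begin{equation}\label{eq:sharp}
c|\eps|^{-r(\ell)}\le C_\ell(\eps)\le C|\eps|^{-r(\ell)},
\qquad
c|\eps|^{-q}\le C_{\rm full}(\eps)\le C|\eps|^{-q}.
\end{equation}
The nondegenerate fields form an open dense subset of the skew-symmetric
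fields of class $C^\infty(\overline\Omega)$. The lower bounds in
\eqref{eq:sharp} require only \eqref{eq:rank}, and they also hold for the
boundary observation.
\end{theorem}

\begin{theorem}\label{thm:boundary}
Consider the boundary observation. Let $K=b(x)K_0$, where $a,b$ are bounded and
measurable and $0<b_-\le b/a\le b_+$. Assume that
\begin{equation}\label{eq:separation}
\text{the intervals }\ \mu\,[b_-,b_+],\ \ i\mu\in\sigma(K_0),\
\text{ are pairwise disjoint}.
\end{equation}
For $\eps\ne0$, the cost $C_{\rm full}(\eps)$ is finite if and only if
$(B,K_0)$ satisfies the Kalman condition. In that case, for every $\eps_0>0$
there is $C$ such that
\[
C_{\rm full}(\eps)\le\exp\bigl(C|\eps|^{-3}T^{-2}\bigr),
\qquad 0<|\eps|\le\eps_0,\quad 0<T\le1 .
\]
If $a$ and $b$ are constant, the bound improves to
$\exp(C|\eps|^{-2}T^{-1})$.
\end{theorem}

\begin{remark}
Condition \eqref{eq:separation} is automatic if $n\le3$, and it holds for all
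$n$ if $b/a$ is constant. We do not determine the exact order of the boundary
cost. Proposition~\ref{prop:optimal} shows that, for constant coefficients, the
exponent $2$ cannot be lowered if the only information used about the
observation is the cost $e^{C/T}$ for the scalar heat equation.
\end{remark}

We now state the test. Let $X,Y$ be complex Hilbert spaces, and let $-\cA$
generate an analytic semigroup on $X$. Its domain $X_1$ carries a Hilbert norm
$\norm\cdot_1\ge\norm\cdot$ equivalent to the graph norm. Let $\cC:X_1\to Y$ be
bounded. There are $M_0\ge1$ and $0<\phi<\pi/2$ such that
\begin{equation}\label{eq:sector}
\norm\cA_{X_1\to X}+\norm\cC\le M_0,\qquad
\norm{(\cA-z)^{-1}}_{X\to X_1}\le M_0\quad(z\notin S),
\end{equation}
where $S$ is the open sector $|\arg(z+M_0)|<\phi$. The Hautus pencil is
\[
\cP(z):X_1\to X\times Y,\qquad \cP(z)w=((\cA-z)w,\cC w).
\]
A \emph{left inverse} on an open subset of $\C$ will always mean a holomorphic
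family of bounded operators $\cQ(z):X\times Y\to X_1$ with $\cQ(z)\cP(z)=I$. It
is enough to construct such a family $\cQ^0$ with values in $X$, because we may
then take
\begin{equation}\label{eq:upgrade}
\cQ(z)(f,g)=(\cA+M_0)^{-1}\bigl(f+(z+M_0)\cQ^0(z)(f,g)\bigr).
\end{equation}
We write $\jp z=1+|z|$, and $\mathbb D(z,\rho)$ for an open disc.

\begin{theorem}\label{thm:test}
Let $0<\gamma<1$ and $\beta=\gamma/(1-\gamma)$. The following are equivalent.
\begin{itemize}
\item[(i)] For some $C$, all $x\in X_1$ and all $0<T\le1$,
\[
\norm{e^{-T\cA}x}\le e^{C/T^\beta}\int_0^T\norm{\cC e^{-t\cA}x}\,dt .
\]
\item[(ii)] The same holds with the $L^2(0,T;Y)$ norm of the output.
\item[(iii)] For some $C$ and all $R\ge1$, the pencil has a left inverse on
$\mathbb D(0,R)$ of norm at most $e^{CR^\gamma}$.
\item[(iv)] For some $C,\delta>0$ and all $z\in\C$, the pencil has a left
inverse on $\mathbb D(z,\delta\jp z)$ of norm at most $e^{C\jp z^\gamma}$.
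\end{itemize}
In each implication, the new constants depend only on the given ones and on
$\gamma,M_0,\phi$.
\end{theorem}

The main implication is (iv)$\Rightarrow$(i). For the boundary problem we need
a version in which some of the discs are small.

\begin{proposition}\label{prop:test}
Let $\rho:\C\to(0,\infty)$ be $1$-Lipschitz with $\rho(0)\le1$. Let
$\kappa,M_1\ge1$ and $h\ge0$. Assume that
\begin{equation}\label{eq:kappa}
\int_0^{2\pi}\frac{(1+r)^2}{\rho(re^{i\theta})^2}\,d\theta\le\kappa
\qquad(r>0),
\end{equation}
and that on every disc $\mathbb D(z,\rho(z))$ the pencil has a left inverse of
norm at most $\exp(h+M_1\jp z^\gamma)$. Then, for $x\in X_1$ and $0<T\le1$,
\[
\norm{e^{-T\cA}x}\le
\exp\bigl(C\kappa^{1+\beta}T^{-\beta}+C\kappa h^2\bigr)
\int_0^T\norm{\cC e^{-t\cA}x}\,dt,
\]
where $C$ depends only on $\gamma,M_0,M_1,\phi$.
\end{proposition}

Holomorphic B\'ezout identities are a classical tool for delay systems
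\cite{Yamamoto}. The use of the $\bar\partial$-derivative of a least-squares
solution, in Step~4 below, is borrowed from proofs of the corona theorem
\cite[Chapter~VIII]{Garnett}.

\begin{proof}
Choose $0<\delta\le1/8$ with $\gamma(\pi/2+\arcsin2\delta)<\pi/2$. Replace
$\rho$ by $\delta\rho$, which multiplies $\kappa$ by a constant. Now $\rho$ is
$\delta$-Lipschitz, $\rho(z)\le\delta\jp z$, and the left inverses exist near
the closed discs. Let $\operatorname{Av}_z$ denote the mean over the circle
$|\zeta-z|=\rho(z)$.

Fix $x\in X_1$, and put $x_T=e^{-T\cA}x$ and
$\eta=\int_0^T\norm{\cC e^{-t\cA}x}\,dt$. Since $\cP(z)$ is bounded below, the
functions
\[
w(z)=(\cP(z)^*\cP(z))^{-1}\cP(z)^*(x,0),\qquad E(z)=(x,0)-\cP(z)w(z)
\]
are smooth on $\C$. The number $\fm(z)=\norm{E(z)}$ is the distance from
$(x,0)$ to the range of $\cP(z)$. In particular, $\fm\le\norm x$.

\step{Step 1. An approximate mean value inequality.}
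Let $\cQ$ be the left inverse on the disc centered at $z$. The function
$F=(I-\cP\cQ)(x,0)$ is holomorphic, so $\log\norm F$ is subharmonic. Since
$(I-\cP\cQ)\cP=0$, we have $F=(I-\cP\cQ)E$, and therefore
$\fm\le\norm F\le\norm{I-\cP\cQ}\,\fm$. It follows that
\begin{equation}\label{eq:mean}
\log\fm(z)\le\operatorname{Av}_z\log\fm+h+C_0\jp z^\gamma,\qquad z\in\C .
\end{equation}

\step{Step 2. A potential that absorbs the error.}
For a large constant $C_1$, define
\[
\psi(\alpha)=C_1\frac{h\jp\alpha^{\gamma/2}+\jp\alpha^\gamma}{\rho(\alpha)^2},
\qquad
\Psi(z)=\int_\C\log\Bigl|1-\frac z\alpha\Bigr|\,\psi(\alpha)\,dA(\alpha).
\]
The logarithm is bounded in absolute value by $k(|z|/|\alpha|)$, where
$k(t)=\log(1+t)+\bigl|\log|1-t|\bigr|$. For $0<\lambda<1$, we have
$\int_0^\infty k(|z|/r)r^{\lambda-1}dr=C_\lambda|z|^\lambda$ with
$C_\lambda<\infty$. Using polar coordinates, \eqref{eq:kappa} and
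$r(1+r)^{\lambda-2}\le r^{\lambda-1}$, we obtain
\begin{equation}\label{eq:Psi}
|\Psi(z)|\le C\kappa\bigl(h|z|^{\gamma/2}+|z|^\gamma\bigr)
\le C\kappa\bigl(h^2+|z|^\gamma\bigr).
\end{equation}
The function $\Psi$ is continuous because $\psi$ is locally bounded. On
$\mathbb D(z,\rho(z))$ we have $\rho(\alpha)\le2\rho(z)$ and
$\jp\alpha\ge\jp z/2$. If $C_1$ is large enough, Jensen's formula gives
\begin{equation}\label{eq:Jensen}
\operatorname{Av}_z\Psi-\Psi(z)
=\int_{\mathbb D(z,\rho(z))}\log\frac{\rho(z)}{|\alpha-z|}\,\psi(\alpha)\,dA(\alpha)
\ge h+C_0\jp z^\gamma+1 .
\end{equation}

\step{Step 3. A maximum principle.}
Let $s\ge1$. The vector $v=\int_0^Te^{tz}e^{-t\cA}x\,dt$ satisfies
$(\cA-z)v=x-e^{Tz}x_T$, and $\norm{\cC v}\le\eta$ if $\operatorname{Re}z\le0$.
Hence
\begin{equation}\label{eq:left}
\fm(z)\le\eta_s:=\eta+e^{-Ts}\norm{x_T}
\qquad\text{if }\operatorname{Re}z\le-s .
\end{equation}
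The closed set $H_s=\{\zeta:\operatorname{Re}\zeta\ge-s-2\delta\jp\zeta\}$
contains the closure of $\mathbb D(z,\rho(z))$ whenever
$\operatorname{Re}z\ge-s$. For $\zeta\in H_s$, the number $\xi=\zeta+3s$
satisfies $\operatorname{Re}\xi\ge s-2\delta|\xi|$. Thus $|\xi|\ge s/2$ and
$|\arg\xi|\le\pi/2+\arcsin2\delta$. By the choice of $\delta$, the function
$\operatorname{Re}(\zeta+3s)^\gamma$ is harmonic near $H_s$ and is at least
$c(s+|\zeta|)^\gamma$ on $H_s$. For $C_2$ large, \eqref{eq:Psi} gives
\[
u:=\log\fm+\Psi-C_2\kappa\operatorname{Re}(\zeta+3s)^\gamma
\le\log\fm+C\kappa h^2-|\zeta|^\gamma\qquad\text{on }H_s .
\]
Unless $u\equiv-\infty$, this upper semicontinuous function attains a finite
maximum at some $z_0\in H_s$. If $\operatorname{Re}z_0\ge-s$, then
\eqref{eq:mean} and \eqref{eq:Jensen} give
$u(z_0)\le\operatorname{Av}_{z_0}u-1$, which is impossible. So \eqref{eq:left}
applies at $z_0$, and $u\le\log\eta_s+C\kappa h^2$ on $H_s$. Using
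\eqref{eq:Psi} on $H_s$ and \eqref{eq:left} outside $H_s$, we conclude that
\begin{equation}\label{eq:global}
\fm(z)\le\eta_s\exp\bigl(C\kappa(h^2+s^\gamma+|z|^\gamma)\bigr),\qquad z\in\C .
\end{equation}

\step{Step 4. Recovery of the final state.}
We have $\cP^*E=0$. Since $\cP$ is holomorphic, applying $\bar\partial$ gives
$\cP^*\cP\,\bar\partial w=(\cP')^*E$. As $\norm{\cP'}\le1$,
\[
\norm{\bar\partial w(z)}\le e^{2h+2M_1\jp z^\gamma}\fm(z),\qquad
\norm{w(z)}\le e^{h+M_1\jp z^\gamma}\norm x .
\]
On $\partial S$, \eqref{eq:sector} gives
$\norm{(\cA-z)^{-1}x-w(z)}\le M_0\fm(z)$. On $\overline S$ we have
$|e^{-Tz}|\le Ce^{-cT|z|}$. The Dunford and Cauchy--Green formulas read
\[
x_T=\frac1{2\pi i}\int_{\partial S}e^{-Tz}(z-\cA)^{-1}x\,dz,\qquad
\int_{\partial S}e^{-Tz}w\,dz=2i\int_Se^{-Tz}\bar\partial w\,dA .
\]
Combining them with \eqref{eq:global}, we find
\[
\norm{x_T}\le\eta_s\,e^{C\kappa(h^2+s^\gamma)}
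\int_0^\infty(1+r)e^{C\kappa r^\gamma-cTr}\,dr .
\]
By Young's inequality,
$C\kappa r^\gamma\le c'Tr+C'\kappa^{1+\beta}T^{-\beta}$ for any prescribed
$c'>0$. Applying this to both $r$ and $s$, we get
\[
\norm{x_T}\le e^{Ts/2+\Xi}\bigl(\eta+e^{-Ts}\norm{x_T}\bigr),\qquad
\Xi=C\bigl(\kappa^{1+\beta}T^{-\beta}+\kappa h^2\bigr).
\]
The choice $s=2(\Xi+1)/T$ yields $\norm{x_T}\le2e^{2\Xi+1}\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
The implications (i)$\Rightarrow$(ii) and (iii)$\Rightarrow$(iv) are immediate.
Proposition~\ref{prop:test} with $\rho(z)=\min(\delta,1)\jp z$ and $h=0$ gives
(iv)$\Rightarrow$(i).

Assume (ii) and put $\tau=R^{\gamma-1}$, so that
$\tau^{-\beta}=R\tau=R^\gamma$. By projecting onto the closure of the set of
outputs, we obtain a linear map $\mathcal G:L^2(0,\tau;Y)\to X$ of norm at most
$e^{CR^\gamma}$ with $\mathcal G(\cC e^{-\cdot\cA}w)=e^{-\tau\cA}w$ for
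$w\in X_1$. Let
\[
u_z(t)f=\int_0^te^{-(t-t')z}e^{-t'\cA}f\,dt'.
\]
Since $(\cA-z)u_z(t)=e^{-tz}-e^{-t\cA}$, the operator $u_z(t):X\to X_1$ is
entire in $z$ and has norm at most $CRe^{R\tau}$ for $|z|<R$ and $t\le\tau$. If
$f=(\cA-z)w$, then $u_z(t)f=e^{-tz}w-e^{-t\cA}w$. Therefore
\[
\cQ^0(z)(f,g)=e^{\tau z}\bigl[u_z(\tau)f
+\mathcal G\bigl(e^{-\cdot z}g-\cC u_z(\cdot)f\bigr)\bigr]
\]
satisfies $\cQ^0(z)\cP(z)=I$, and \eqref{eq:upgrade} gives (iii).
\end{proof}

It remains to place \eqref{eq:system} in this setting. Let $L=-\Delta$,
$X=L^2(\Omega;\C^n)$ and $X_1=H^2\cap H_0^1$. For a compact interval
$I\subset(-\pi/2,\pi/2)$ and $0<r_0\le1$, write
\[
\Sigma(I)=\{re^{i\theta}:r\ge r_0,\ \theta\in I\}.
\]

\begin{lemma}\label{lem:resolvent}
Let $D\in L^\infty(\Omega;\C^{n\times n})$ satisfy
$\operatorname{Re}(D\xi,\xi)\ge c_0|\xi|^2$ with $c_0>0$, and let $\cA=DL$.
There are $I,r_0,C$, depending only on $\Omega$, $c_0$ and $\norm D_\infty$,
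such that
\begin{equation}\label{eq:resolvent}
\norm{(\cA-z)^{-1}}_{X\to X_1}\le\frac{C\jp z}{\dist(z,\Sigma(I))},
\qquad z\notin\Sigma(I).
\end{equation}
If $D$ is scalar, any $I$ containing the values of $\arg D$ may be used.
\end{lemma}

\begin{proof}
If $(\cA-z)w=f$ and $w\ne0$, then
$\norm{\nabla w}_2^2-z(D^{-1}w,w)=(D^{-1}f,w)$. The number
$(D^{-1}w,w)/\norm w_2^2$ stays in a compact subset of the open right
half-plane. In the scalar case, its argument lies in $-I$ by convexity. By
Poincar\'e's inequality, $\norm{\nabla w}_2^2/(D^{-1}w,w)\in\Sigma(I)$ for
suitable $I$ and $r_0$. Hence $\dist(z,\Sigma(I))\norm w_2\le C\norm f_2$, and
the equation then bounds $\norm{Lw}_2$. Finally, $\cA-z:X_1\to X$ is Fredholm
of index zero.
\end{proof}

Estimate \eqref{eq:resolvent} implies \eqref{eq:sector}, so $-DL$ generates an
analytic semigroup. By interpolation and the trace theorem, both observations
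satisfy
\begin{equation}\label{eq:admissible}
\norm{\cO e^{-t\cA}w}\le Ct^{-7/8}\norm w_2,\qquad 0<t\le1 .
\end{equation}
Thus (i) extends by density to all $L^2$ data.

\section{Local elimination and weighted observability}\label{sec:interior}

Assume \eqref{eq:rank}. We use the rescaling of \cite{Zhu}, written in
orthogonal coordinates. Let $P_r$ be the orthogonal projection onto
$V_r=W_r\cap W_{r-1}^\perp$. Since $K(x)W_r\subset W_{r+1}$ and $K$ is
skew-symmetric, $P_rKP_j=0$ for $|r-j|\ge2$. For a small fixed $\sigma>0$, put
\[
Z_\eps=\sum_{r=0}^q(\eps/\sigma)^rP_r,\qquad
N_\eps=\eps Z_\eps KZ_\eps^{-1}
=\sigma\sum_{|r-j|\le1}(\eps/\sigma)^{1+r-j}P_rKP_j .
\]
This is a polynomial in $\eps$, with $N_0=\sigma\sum_{r=1}^qP_{r-1}KP_r$. We
choose $\sigma$ so that
$\norm{N_0}_\infty\le\frac14\operatorname{ess\,inf}a$. Then
Lemma~\ref{lem:resolvent} applies to $D_\eps=aI+N_\eps$ uniformly for small
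$\eps$. The function $w=Z_\eps y$ satisfies
\[
\partial_tw+D_\eps Lw=0,\qquad Bw=By .
\]

\begin{theorem}\label{thm:weighted}
Under assumption (a) or (b) of Theorem~\ref{thm:interior}, there are
$C,\eps_*>0$ such that
\[
\sum_{r=0}^q|\eps|^r\norm{P_ry(T)}_2
\le e^{C/T^2}\int_0^T\norm{By(t)}_{L^2(\omega)}\,dt
\]
for all solutions of \eqref{eq:system}, $0<|\eps|\le\eps_*$ and $0<T\le1$.
\end{theorem}

We shall construct left inverses for the stationary problem
\begin{equation}\label{eq:stationary}
Lw=zGw+Gf\ \text{ in }\Omega,\qquad Bw=g\ \text{ in }\omega,
\qquad G=D_\eps^{-1}.
\end{equation}
First we recover the unobserved components near $x_0$ by differentiating the
equations. This is in the spirit of the Silverman--Meadows criterion \cite{SM}
and of algebraic solvability \cite{CoronLissy}.

We work in a small ball $\omega_1\subset\omega$ centered at $x_0$, for
$|\eps|\le\eps_*$ and $|z|>R_0\ge1$. We write $u\equiv v$ if $u-v$ is obtained
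by applying to $(f,g)$ a linear differential operator of fixed order. The
coefficients of this operator must be smooth in $x$ and holomorphic in $z$,
and each of their $x$-derivatives must be bounded by a constant times a power
of $|z|$, uniformly in $\eps$.

\begin{lemma}\label{lem:local}
Under (a) or (b), one can choose $\omega_1,\eps_*,R_0$ so that solutions of
\eqref{eq:stationary} satisfy
\begin{equation}\label{eq:local}
w\equiv\sum_{j=1}^{n}z^{-j}Q_jw\qquad\text{in }\omega_1 .
\end{equation}
Here $Q_j$ is a differential operator of order at most $j$, independent of $z$,
whose coefficients are smooth uniformly in $\eps$. In case (b), one can take
all $Q_j=0$.
\end{lemma}

\begin{proof}
\step{Case (a).}
For $1\le r\le q$, the map $P_rK_0P_{r-1}$ is onto $V_r$. Hence
\begin{equation}\label{eq:injective}
J_r:=P_{r-1}K_0P_r\quad\text{is injective on }V_r .
\end{equation}
The matrix $N_0(x_0)$ is therefore nilpotent with kernel $V_0$. So all
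eigenvectors of $D_0(x_0)^{-1}$ lie in the complexification of $V_0$, on which
$B$ is injective. By the finite-dimensional Hautus criterion and continuity,
there are matrices $F_k(x,\eps)$, smooth near $(x_0,0)$, with
$\sum_{k<n}F_kBG^k=I$.

Define $E_0=B$ and $E_{k+1}=E_kG+z^{-1}[L,E_k]$. By \eqref{eq:stationary},
\[
E_{k+1}w=z^{-1}(LE_kw-E_kGf),
\]
so $E_kw\equiv0$ for all $k$. Since $L$ is scalar, commuting with it raises the
order by at most one. By induction, $E_k=BG^k+\sum_{j=1}^kz^{-j}Q_{kj}$, where
$Q_{kj}$ has order at most $j$. The relation $\sum_{k<n}F_kE_kw\equiv0$ is
\eqref{eq:local}.

\step{Case (b).}
Write $w_r=P_rw$ for $r=0,1$, and
$(aI+\eps K)^{-1}=a^{-1}I+\eps\widetilde K$. The field $\widetilde K$ is smooth
in $(x,\eps)$ and equals $-a^{-2}K$ at $\eps=0$. The blocks of $G$ include
$G_{01}=\sigma\widetilde K_{01}$ and $G_{11}=a^{-1}I+\eps\widetilde K_{11}$.
Since $w_0\equiv0$, the two block rows of \eqref{eq:stationary} give
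\begin{equation}\label{eq:reduced}
\widetilde K_{01}w_1\equiv0,\qquad
\frac za\,w_1\equiv(L-s\widetilde K_{11})w_1,\qquad s=\eps z .
\end{equation}
Consider operators $\sum c_{j\alpha}(x,\eps)s^j\partial^\alpha$ with smooth
coefficients, and give $s^j\partial^\alpha$ the degree $j+|\alpha|$. Define
\[
E_0=\widetilde K_{01},\qquad E_{r+1}=[L,E_r]+sE_r\widetilde K_{11}.
\]
Because $a$ is constant, \eqref{eq:reduced} gives
$E_{r+1}w_1\equiv(L-z/a)E_rw_1$. Hence $E_rw_1\equiv0$ for all $r$. The
operator $E_r$ has degree at most $r$. Let $\tilde e_r(x,\eps;\zeta,s)$ be its
symbol of degree $r$, with $\zeta$ in place of $\partial$. At $\eps=0$ it
coincides with \eqref{eq:symbols}, up to nonzero constant factors in $e_0$,
$\zeta$ and $s$.

At $(x_0,0)$, stack the symbols $\tilde e_r$, $r\le n+d$, into one matrix. Its
maximal minors are homogeneous polynomials, and by (N1) they have no common
zero other than the origin. By the Nullstellensatz and Cramer's rule, there is
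$M>n+d$ such that every row of homogeneous polynomials of degree $M$ has the
form $\sum_rp_r\tilde e_r$, with $p_r$ homogeneous of degree $M-r$. This says
that a finite-dimensional linear map is onto. It remains true near $(x_0,0)$,
with $p_r$ smooth in $(x,\eps)$, and it extends to all higher degrees by
multiplication.

Consequently, the degree of any operator of degree at least $M$ can be lowered
by subtracting left multiples of the $E_r$. Modulo $\equiv$, every operator
therefore acts on $w_1$ as an operator of degree less than $M$. Let $\mathbf w$
be the vector of all $s^j\partial^\alpha w_1$ with $j+|\alpha|<M$. Applying
these monomials to the second relation in \eqref{eq:reduced} and reducing the
degree, we obtain
\[
\frac za\,\mathbf w\equiv\mathcal M(x,\eps)\mathbf w,
\]
where the smooth matrix $\mathcal M$ does not depend on $z$. For large $|z|$,
the matrix $z/a-\mathcal M$ is invertible. Thus $\mathbf w\equiv0$, and so
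$w\equiv0$.
\end{proof}

We use the global Carleman estimates for the Dirichlet Laplacian; see \cite{FI}
and \cite[Chapter~3]{LLR}. For every nonempty open set
$\omega_0\subset\Omega$, there are a real function
$\varphi\in C_c^\infty(\R^d)$ and constants $C,\tau_0\ge1$ such that, with
$\norm u_\tau=\norm{e^{\tau\varphi}u}_{L^2(\Omega)}$,
\begin{equation}\label{eq:Carleman}
\norm w_\tau+\tau^{-1}\norm{\nabla w}_\tau
\le C\tau^{-3/2}\norm{Lw}_\tau+C\norm{e^{\tau\varphi}w}_{L^2(\omega_0)}
\end{equation}
for all $w\in H^2\cap H_0^1$ and $\tau\ge\tau_0$. With a different weight,
\begin{equation}\label{eq:Carleman-boundary}
\norm w_\tau\le C\tau^{-3/2}\norm{Lw}_\tau
+e^{C\tau}\norm{\partial_\nu w}_{L^2(\Gamma)} .
\end{equation}
As usual, a potential of size $R$ is absorbed by taking $\tau$ of order
$R^{2/3}$. In particular, an eigenfunction of $aL$ cannot vanish on a nonempty
open set.

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
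Let $\cP_\eps$ be the pencil of $(D_\eps L,\cO)$. It suffices to verify
condition (iv) of Theorem~\ref{thm:test} with $\gamma=2/3$, uniformly for small
$\eps$.

\step{Step 1. Large values of $z$.}
Let $\chi\in C_c^\infty(\omega_1)$ equal $1$ on a ball $\omega_0$. Let $k$
exceed the orders of all operators involved in \eqref{eq:local}, and set
\[
[u]_\tau=\norm{(1-\tau^{-2}\Delta)^{-k/2}(e^{\tau\varphi}u)}_{L^2(\R^d)}.
\]
By Plancherel's theorem, for every $\theta>0$,
\[
\norm{\chi w}_\tau\le\theta\bigl(\norm w_\tau+\tau^{-1}\norm{\nabla w}_\tau\bigr)
+C_\theta[\chi w]_\tau .
\]
Thus the last term of \eqref{eq:Carleman} may be replaced by $C[\chi w]_\tau$.
By orthogonal projection, there is a linear map
$\cS:L^2(\Omega)\times H^{-k}(\R^d)\to L^2(\Omega)$ such that
\[
\cS(Lw,\chi w)=w\quad(w\in X_1),\qquad
\norm{\cS(u,v)}_\tau\le C\bigl(\tau^{-3/2}\norm u_\tau+[v]_\tau\bigr).
\]
Let $\mathcal H(z)(f,g)$ be the difference of the two sides of
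\eqref{eq:local}. Every solution of \eqref{eq:stationary} satisfies
\[
w=\cS\bigl(Gf,\chi\mathcal H(z)(f,g)\bigr)+\mathcal T(z)w,\qquad
\mathcal T(z)w=\cS\Bigl(zGw,\ \chi\sum_jz^{-j}Q_jw\Bigr).
\]
For all $w\in L^2$, we have $[\chi Q_jw]_\tau\le C\tau^j\norm w_\tau$. Hence, if
$\tau\le|z|$,
\[
\norm{\mathcal T(z)w}_\tau\le C\bigl(|z|\tau^{-3/2}+\tau|z|^{-1}\bigr)\norm w_\tau .
\]
Take $\tau=C_3R^{2/3}$ with $C_3$ large, and then $R\ge R_1$ with $R_1$ large.
The last factor in front of $\norm w_\tau$ is then at most $1/2$ on the annulus
$R/2<|z|<2R$. On this annulus,
\[
\cQ^0(z)(f,g)=(I-\mathcal T(z))^{-1}\cS\bigl(Gf,\chi\mathcal H(z)(f,g)\bigr)
\]
is holomorphic, satisfies $\cQ^0\cP_\eps=I$, and has norm at most
$e^{CR^{2/3}}$ in the unweighted spaces. This gives the required discs for all
centers with $|z|\ge R_1$.

\step{Step 2. Injectivity of the limit pencil.}
Suppose that $\cP_0(z)w=0$ with $w\ne0$. Let $r$ be the largest index with
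$w_r=P_rw\ne0$. Then $aLw_r=zw_r$. Since $aL$ is positive and self-adjoint in
$L^2(a^{-1}dx)$, we have $z>0$. If $r=0$, then $w_0$ vanishes in $\omega$, which
is impossible. So $r\ge1$, and
\[
(aL-z)w_{r-1}=-\sigma za^{-1}P_{r-1}Kw_r .
\]
In case (a), pair this equation with $J_rw_r$ in $L^2(a^{-1}dx)$. We get
$\int_\Omega ba^{-2}|J_rw_r|^2dx=0$. By \eqref{eq:injective}, $w_r$ vanishes
near $x_0$, which is again impossible. In case (b), we have $r=1$ and $w_0=0$ in
$\omega$. Hence $K_{01}w_1=0$ in $\omega$, contrary to (N2).

\step{Step 3. Bounded values of $z$.}
The operator $\cP_0(z)$ is injective, and its first component is Fredholm, so
it is bounded below. The bound is uniform for $|z|\le R_1$ by compactness.
Since $\norm{\cP_\eps-\cP_0}=O(\eps)$, it persists for small $\eps$. Hence
there are uniformly bounded operators $\cQ_z$ with $\cQ_z\cP_\eps(z)=I$. The
family
\[
\zeta\mapsto\bigl(I+(\zeta-z)\cQ_z\cP_\eps'\bigr)^{-1}\cQ_z
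\]
is a uniformly bounded left inverse on a disc of fixed radius centered at $z$.
\end{proof}

\section{Separated spectra and boundary observability}\label{sec:boundary}

The elimination above is not available at the boundary. We use instead the
fact that skew coupling turns the spectra of the components in different
directions.

\begin{theorem}\label{thm:simultaneous}
Let $(\cA_j,\cC_j)$, $1\le j\le p$, be pairs as in \eqref{eq:sector}, acting on
possibly different spaces and with the same output space $Y$. Assume that each
pair satisfies condition (i) of Theorem~\ref{thm:test}. Assume also that
$\cA_j$ satisfies \eqref{eq:resolvent} with an interval
$I_j\subset[-\phi,\phi]$, and that these intervals are at mutual distance at
least $\vartheta\in(0,1]$. Then, for all $x_j$ in the domains and $0<T\le1$,
\[
\sum_j\norm{e^{-T\cA_j}x_j}\le
\exp\bigl(C\vartheta^{-1-\beta}T^{-\beta}\bigr)
\int_0^T\Bigl\|\sum_j\cC_je^{-t\cA_j}x_j\Bigr\|\,dt .
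\]
The constant $C$ depends only on $p$ and on the constants in the assumptions
other than $\vartheta$.
\end{theorem}

\begin{proof}
We may suppose $p\ge2$. Let $\cA=\bigoplus\cA_j$ and $\cC x=\sum\cC_jx_j$. Let
$2\rho(z)$ be the second smallest of the $p$ numbers $\dist(z,\Sigma(I_j))$.
Then $\rho$ is $1$-Lipschitz and $\rho(0)=r_0/2$.

Measuring angles on the circle, we have
\[
\dist(re^{i\theta},\Sigma(I_j))\ge c(1+r)\dist(\theta,I_j).
\]
Let $\mathcal E$ be the set of endpoints of the intervals. All but at most one
of the numbers $\dist(\theta,I_j)$ are at least
$\max\{\vartheta/2,\dist(\theta,\mathcal E)\}$. Therefore
\[
\rho(re^{i\theta})\ge c(1+r)\bigl(\vartheta+\dist(\theta,\mathcal E)\bigr),
\]
and \eqref{eq:kappa} holds with $\kappa=C/\vartheta$.

Fix $z$, and let $\Sigma(I_j)$ be the set nearest to $z$. For $k\ne j$, the
resolvent $(\cA_k-\zeta)^{-1}$ is holomorphic on $\mathbb D(z,\rho(z))$, with
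norm at most $C/\vartheta$ by \eqref{eq:resolvent}. Let $\cQ_j$ be the left
inverse for $(\cA_j,\cC_j)$ on $\mathbb D(0,2\jp z)$ given by
Theorem~\ref{thm:test}(iii). The formulas
\[
w_k=(\cA_k-\zeta)^{-1}f_k\quad(k\ne j),\qquad
w_j=\cQ_j(\zeta)\Bigl(f_j,\ g-\sum_{k\ne j}\cC_kw_k\Bigr)
\]
define a left inverse for $(\cA,\cC)$ on $\mathbb D(z,\rho(z))$, of norm at
most $\vartheta^{-1}e^{C\jp z^\gamma}$. Apply Proposition~\ref{prop:test} with
$h=\log(1/\vartheta)$, and note that $\kappa h^2\le C\vartheta^{-1-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
If the Kalman condition fails, $\ker B$ contains a nonzero $K_0$-invariant
subspace. A nonzero solution with values in it has zero output. Its final
state is nonzero, because analytic semigroups are injective.

Assume now the Kalman condition. Then $B$ is injective on each eigenspace
$E_\mu=\ker(K_0-i\mu)$. The complexified system is the orthogonal sum of the
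systems on $L^2(\Omega;E_\mu)$ associated with
\[
\cA_\mu=c_\mu(x)L,\qquad c_\mu=a+i\eps\mu b .
\]
Lemma~\ref{lem:resolvent} gives \eqref{eq:resolvent} with
$I_\mu=\arctan(\eps\mu[b_-,b_+])$. By \eqref{eq:separation}, these intervals are
at mutual distance at least $c|\eps|$ for $0<|\eps|\le\eps_0$.

Since $B$ is injective on $E_\mu$, it remains to verify
Theorem~\ref{thm:test}(iii) for the scalar pair
$(c_\mu L,\partial_\nu|_\Gamma)$, uniformly in $\eps$. By
\eqref{eq:Carleman-boundary}, there is a linear map $\cS$ with
\[
\cS(Lw,\partial_\nu w|_\Gamma)=w,\qquad
\norm{\cS(u,g)}_\tau\le C\tau^{-3/2}\norm u_\tau+e^{C\tau}\norm g .
\]
If $(c_\mu L-z)w=f$ and $\partial_\nu w|_\Gamma=g$, then
\[
w=\cS(f/c_\mu,g)+z\,\cS(w/c_\mu,0).
\]
For $|z|<R$ and $\tau$ a large multiple of $R^{2/3}$, the last term is at most
$\frac12\norm w_\tau$ in the weighted norm. The Neumann series gives (iii) with
$\gamma=2/3$. Theorem~\ref{thm:simultaneous} with $\beta=2$ proves the first
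bound.

Finally, the heat equation is observable from $\Gamma$ at cost $e^{C/T}$, by the
parabolic Carleman estimate of \cite{FI}. In other words,
$(L,\partial_\nu|_\Gamma)$ satisfies (ii), and hence (iii), with $\gamma=1/2$.
If $c_\mu$ is constant, the substitution $z\mapsto z/c_\mu$ gives (iii) for
$c_\mu L$. We may then take $\beta=1$.
\end{proof}

\section{Sharp costs and examples}\label{sec:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:interior}]
\step{Step 1. Upper and lower bounds.}
Let $r=r(\ell)$, so that $\ell P_r\ne0$ and $\ell P_j=0$ for $j>r$. The upper
bounds follow at once from Theorem~\ref{thm:weighted}.

For the lower bounds, choose $v\in V_r$ with $\ell v\ne0$, and a real
eigenfunction $u$ with $aLu=\lambda u$. Put $w^\eps(t)=e^{-tD_\eps L}(uv)$ and
$y=Z_\eps^{-1}w^\eps$. By \eqref{eq:admissible}, the integral of
$\norm{\cO y}=\norm{\cO w^\eps}$ stays bounded as $\eps\to0$. Outside $S$, the
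resolvents of $D_\eps L$ and $D_0L$ differ by $O(\eps)$, so
$w^\eps(T)\to w^0(T)$. The limit system is triangular, and
$P_rw^0(T)=e^{-\lambda T}uv$. Hence
\[
(\eps/\sigma)^r\ell y(T)=\sum_{j\le r}(\eps/\sigma)^{r-j}\ell P_jw^\eps(T)
\longrightarrow e^{-\lambda T}(\ell v)u\ne0 .
\]
This proves $C_\ell(\eps)\ge c|\eps|^{-r}$. A row of depth $q$ gives the lower
bound for $C_{\rm full}$.

\step{Step 2. Condition (N1) is open and dense.}
Openness follows from homogeneity and compactness of the unit sphere. Put
$k=n+d$. Condition (N1) concerns only the $k$-jet of $(K_{01},K_{11})$ at $x_0$,
and we complexify the space of these jets.

Fix a point $[\zeta:s]$ of the projective space $\mathbb P^d$ with $\zeta\ne0$,
and fix the jet of $K_{11}$. The symbol $e_r$ equals
$(\zeta\cdot\nabla)^rK_{01}$ plus terms with fewer derivatives of $K_{01}$. So
the linear map from the jet of $K_{01}$ to $(e_0,\dots,e_k)(x_0)$ is onto. Among
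matrices of size $m(k+1)\times(n-m)$, the noninjective ones have codimension
$m(k+1)-(n-m)+1>d$. Therefore the jets for which (N1) fails at some such point
lie in a proper algebraic subset.

At the remaining point $[0:1]$, (N1) is the Kalman condition for
$(K_{01},K_{11})(x_0)$. It holds, for instance, when $K_{11}$ is tridiagonal
with nonzero entries next to the diagonal and one row of $K_{01}$ is
$(1,0,\dots,0)$. Its failure is thus also a proper algebraic condition. A
proper algebraic subset contains no open set of real jets, so (N1) is dense.

\step{Step 3. Condition (N2).}
For one eigenvalue, (N2) says that the map $u\mapsto K_{01}u|_\omega$ is
injective on a finite-dimensional space. This is an open condition. It holds
for a field $K^*$ such that the entries of one row of $K^*_{01}$ are nonzero
smooth functions with disjoint supports in $\omega$. It then holds for
$K+tK^*$ for all but finitely many $t$, so it is dense. By Baire's theorem,
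nondegenerate fields are dense.

The proof of Lemma~\ref{lem:local}(b) uses only (N1) and the equations in
$\omega_1$, and its constant $R_0$ is locally uniform in $K$. Applied with
$\eps=0$, $w_0=0$ and $w_1=u$, it shows that an eigenfunction violating (N2)
with eigenvalue larger than $R_0/a$ would vanish in $\omega_1$. Near a field
satisfying (N1), only finitely many eigenvalues therefore matter. Hence
nondegeneracy is an open condition.
\end{proof}

We next show that the exponent $1+\beta$ in Theorem~\ref{thm:simultaneous} is
optimal, even for systems with a constant skew coupling.

\begin{proposition}\label{prop:optimal}
Let $m<n$, let $(B,K_0)$ satisfy the Kalman condition, and fix $\gamma$ and
$T$. There are a positive self-adjoint operator $\Lambda$ with compact
resolvent and a bounded operator $O$ such that $(\Lambda,O)$ satisfies
Theorem~\ref{thm:test}(i), and such that the cost $C(\eps)$ of observing
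\[
y'+(I+\eps K_0)\Lambda y=0
\]
through $BOy$ satisfies $C(\eps)\ge c\exp(\eps^{-1-\beta})$ along a sequence
$\eps\downarrow0$.
\end{proposition}

Theorem~\ref{thm:simultaneous} applies to this system, as in the
constant-coefficient case of Theorem~\ref{thm:boundary}, and gives
$C(\eps)\le\exp(C\eps^{-1-\beta})$.

\begin{proof}
\step{Step 1. A finite-dimensional block.}
Fix $N\ge1$ and put $\eps=N^{\gamma-1}$, so that $N=\eps^{-1-\beta}$. Give the
polynomials of degree at most $N$ the norm of $L^2((0,\infty),x^{8N}e^{-x}dx)$.
Let $J$ be multiplication by $x$ followed by orthogonal projection onto this
space, and let $\Theta=x\,d/dx$. With $\alpha_k=\sqrt{k(k+8N)}$, the orthonormal
Laguerre polynomials satisfy \cite[Section~5.1]{Szego}
\[
xl_k=-\alpha_{k+1}l_{k+1}+(2k+8N+1)l_k-\alpha_kl_{k-1},\qquad
\Theta l_k=kl_k-\alpha_kl_{k-1}.
\]
Since $\alpha_k\le3N$ for $k\le N$, we have $2N\le J\le17N$ and
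$\norm\Theta\le4N$.

Choose $v\in\ker B\setminus\{0\}$. Identify the span of the vectors $K_0^kv$
isometrically with $\R^p$, and let $U$ be the restriction of $I+\eps K_0$ to
it. Let $H_N$ be the space of polynomials $f=\sum_{k\le N}x^kf_k$ whose
coefficients are rows of length $p$. Define
\[
\cU f=\sum_kx^kf_kU^{-k}.
\]
Then $\cU=\exp(-\Theta\otimes\log U)$ and $\norm{\log U}\le\eps\norm{K_0}$.
Hence $\norm{\cU^{\pm1}}\le e^{C_4N^\gamma}$. Let $\pi f$ be the coefficient of
$l_N$ in $f$, and set
\[
O_Nf=\bigl(e^{-C_4N^\gamma}(\cU f)v,\ \pi f\bigr).
\]
These operators are uniformly bounded.

\step{Step 2. Observability of the scalar equation.}
Put $\mathcal Vf=JfU^{-1}$. The operator $\cU J-\mathcal V\cU$ vanishes on
$\ker\pi$, which consists of the polynomials of degree less than $N$. Moreover,
\[
\cU J^k-\mathcal V^k\cU=\sum_{i<k}\mathcal V^{k-1-i}(\cU J-\mathcal V\cU)J^i .
\]
Apply this to $f$, multiply by $v$ on the right, and use $J\ge1$. We obtain
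\[
\norm{(\cU f)U^{-k}v}\le e^{CN^\gamma}\sum_{i\le k}\norm{O_NJ^if},\qquad0\le k<p .
\]
Since $K_0=(U-I)/\eps$, the vectors $U^{1-p}K_0^jv$, $j<p$, are combinations of
the $U^{-k}v$, $k<p$, with coefficients $O(\eps^{1-p})$. They form a basis of
$\R^p$, uniformly in $N$. Hence
\begin{equation}\label{eq:block}
\norm f\le e^{CN^\gamma}\sum_{i<p}\norm{O_NJ^if}.
\end{equation}
On $\bigoplus_NH_N$, let $\Lambda=\bigoplus\lambda J$ and $O=\bigoplus O_N$,
where $\lambda>0$ will be chosen below. We construct a left inverse on
$\mathbb D(0,R)$ block by block. If $\lambda N\ge R$, we use the resolvent. If
$\lambda N<R$, we use \eqref{eq:block} together with
\[
O\Lambda^iw=z^iOw+\sum_{j<i}z^{i-1-j}O\Lambda^j(\Lambda-z)w .
\]
The norm is at most $e^{CR^\gamma}$. So $(\Lambda,O)$ satisfies (iii), and hence
(i).

\step{Step 3. An almost invisible solution.}
States in $H_N\otimes\R^p$ are $p\times p$ matrix polynomials, whose rows are
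the components. Take $y_0=I_p$. For $k<N$,
\[
(U\Lambda)^ky_0=\lambda^kx^kU^k,\qquad
O(U\Lambda)^ky_0=\bigl(e^{-C_4N^\gamma}\lambda^kx^kv,\ 0\bigr),
\]
and $B$ annihilates the last vector. Choose $\lambda$, independent of $N$, so
that $T\norm{U\Lambda}\le e^{-3}N$ on this block. Then, for $t\le T$,
\[
\norm{BOy(t)}\le C\sum_{k\ge N}\frac{(e^{-3}N)^k}{k!}\norm{y_0}
\le Ce^{-2N}\norm{y_0},
\qquad \norm{y(T)}\ge e^{-N}\norm{y_0}.
\]
Thus $C(\eps)\ge ce^N$.
\end{proof}

\begin{example}
Let $a$ and $b$ be bounded measurable functions with positive lower bounds. The
complex equation
\[
\partial_tu=(a(x)+i\eps b(x))\Delta u,\qquad u|_{\partial\Omega}=0,
\]
is a system \eqref{eq:system} with $n=2$, so \eqref{eq:separation} holds. For
every nonempty open $\Gamma\subset\partial\Omega$ and $0<|\eps|\le1$,
Theorem~\ref{thm:boundary} gives
\[
\norm{u(T)}_2\le\exp\bigl(C|\eps|^{-3}T^{-2}\bigr)
\int_0^T\norm{\operatorname{Re}\partial_\nu u(t)}_{L^2(\Gamma)}\,dt .
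\]
\end{example}

\begin{example}
We return to \eqref{eq:example}. For $\delta=0$, case (a) applies with $q=2$.
Let $\delta\ne0$ and $x_0=0$. Then $K_{01}=(-1,\delta x)$, and (N2) holds because
the Dirichlet eigenvalues are simple. For $\zeta=0$, (N1) is a Kalman
condition, which is clearly satisfied.

Suppose that (N1) fails with $\zeta\ne0$. Solutions of $\zeta u'=sK_{11}u$
satisfy $(\zeta\partial_x)^r(K_{01}u)=e_ru$. Hence some nonzero solution has
$u_1/u_2=\delta x+O(x^5)$. The Riccati equation for $u_1/u_2$ gives
\[
\zeta\delta=-s(1+\delta^2x^2)+O(x^4),
\]
which forces $s=\zeta=0$. Thus $K$ is nondegenerate, and
$C_{\rm full}(\eps)$ is of exact order $|\eps|^{-1}$.
\end{example}

\section{Minimum-norm null controls}\label{sec:control}

The control systems dual to \eqref{eq:system} are
\[
\partial_t\xi=\Delta\bigl((aI-\eps K)\xi\bigr)+\mathbf 1_\omega B^\top u,
\qquad (aI-\eps K)\xi|_{\partial\Omega}=0,
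\]
for the interior observation, and
\[
\partial_t\xi=\Delta\bigl((aI-\eps K)\xi\bigr),
\qquad (aI-\eps K)\xi|_{\partial\Omega}=-\mathbf 1_\Gamma B^\top u,
\]
for the boundary observation. For $\xi_0\in L^2(\Omega;\R^n)$ and
$u\in L^\infty(0,T;Y)$, the final state is defined by transposition:
\begin{equation}\label{eq:duality}
(\xi(T),y_0)=(\xi_0,y(T))+\int_0^T(u(t),\cO y(T-t))\,dt
\end{equation}
for every solution $y$ of \eqref{eq:system}. By \eqref{eq:admissible}, it
belongs to $L^2$.

\begin{corollary}
If $C_{\rm full}(\eps)<\infty$, every $\xi_0$ has a null control of least
$L^\infty(0,T;Y)$ norm, and the supremum of these norms over
$\norm{\xi_0}_2=1$ equals $C_{\rm full}(\eps)$. As $\eps\to0$, this supremum is
therefore of exact order $|\eps|^{-q}$ in case (a) of
Theorem~\ref{thm:interior} and $|\eps|^{-1}$ in case (b). Under the assumptions
of Theorem~\ref{thm:boundary} and the Kalman condition, boundary null controls
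exist for every $\eps\ne0$ and obey the bounds stated there.
\end{corollary}

\begin{proof}
We use the standard duality argument, as in \cite[Section~5]{Zhu}. The map
$\cO y(T-\cdot)\mapsto-(\xi_0,y(T))$ is a well-defined bounded functional on a
subspace of $L^1(0,T;Y)$. By \eqref{eq:duality}, its bounded extensions are
exactly the null controls for $\xi_0$. The Hahn--Banach theorem provides an
extension of the same norm, which is the least possible. The supremum of this
norm over unit vectors $\xi_0$ is $C_{\rm full}(\eps)$.
\end{proof}

\end{document}
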